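# Consistent variable selection for a given design via linked credible intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditions for consistent variable selection are usually sufficient for one method, or necessary for the worst design in a class. We ask how large the nonzero coefficients must be for the design actually in hand, in the linear model with Gaussian errors of known variance. For every design of full column rank we determine the answer up to a universal constant. It is governed by a packing entropy built from the posterior standard deviations of differences between coefficients, and it is attained by a polynomial-time rule that links credible intervals. For every design, with any number of predictors and at most $k$ relevant ones, we bound the answer below and above by universal multiples of one geometric index, evaluated at $k$ and at $2k$ respectively. At error probability $1/4$ the doubling can be replaced by a factor of order $\sqrt{\log 2k}$. These bounds need no eigenvalue, incoherence or normalization condition, although the rules attaining them are not computationally efficient. Standard rules are not optimal in this sense. There are full-rank designs on which marginal credible intervals need more signal than is necessary by a factor of order $\log\log p$, and others on which the sparsest point of a credible ellipsoid, like best subset selection, loses a factor of order at least $p^{1/4}$.

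*Key Words*: Consistency; Correlated predictors; Credible region; Metric entropy; Minimax variable selection.

# 1 Introduction

Let $Y=X\beta+\sigma\varepsilon$, where $X$ is a fixed $n\times p$ matrix, $\varepsilon\sim N(0,I_n)$, and $\sigma$ is known. The aim is to identify the support of $\beta$. Write $\Theta_k(a)$ for the set of vectors with at most $k$ nonzero entries, each of magnitude at least $a$. For $0<\delta\le1/4$ define

$$a_k(\delta)=\inf\Big\{a:\text{ some rule }\hat S\text{ has }P_\beta(\hat S\ne\operatorname{supp}\beta)\le\delta\text{ for all }\beta\in\Theta_k(a)\Big\}.$$

Rules may be randomized. This number measures how difficult selection is with the given predictors, and is the natural benchmark for any method that claims to cope with their correlation.

Bondell and Reich (2012) proposed to select variables from the geometry of a conjugate Gaussian posterior. Their joint rule takes the sparsest point of a credible ellipsoid, and their marginal rule keeps the variables whose credible intervals exclude zero. They proved consistency of the first for fixed $p$, and of the second for exponentially growing $p$ under conditions that place $\beta$ near the row space of $X$. Zhang and Bondell (2018) extended the joint rule to shrinkage priors and growing dimension. The simulations of Bondell and Reich favor their approach most when the predictors are strongly correlated. This raises a question that consistency theorems leave open: which features of the posterior geometry decide whether selection is possible at all?

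Many sufficient conditions are known for individual methods (Zhao and Yu, 2006; Zhang, 2010; Narisetty and He, 2014; Zhang, Liu and Yang, 2026). Sharp results exist for orthogonal designs (Butucea et al., 2018), and for sparse Gram matrices with randomly placed signals (Jin, Zhang and Zhang, 2014). For general Gaussian designs, Wainwright (2009) gave necessary conditions and sufficient conditions, which involve different functions of the covariance matrix. Gao and Aragam (2025) showed that best subset selection is minimax over classes of covariance matrices. Closest in purpose to this paper are Guo, Zhu and Fan (2020) and Roy, Tewari and Zhu (2023), whose conditions depend on the individual design. Their converse results concern best subset selection, which can itself be improved on some designs (Gao, Tai and Aragam, 2023). To our knowledge, $a_k(\delta)$ has not been characterized for general designs, even when $p\le n$.

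We give such a characterization. With full column rank and no sparsity restriction, it is exact up to a universal constant. In arbitrary dimension it is exact up to a universal constant and a doubling of $k$. In both cases, the only obstruction to selection is the presence of too many models close to a single mean vector.

In the full-rank case one might expect the answer to be the largest least squares error, whose size is described by generic chaining (Talagrand, 2014). Instead it is Sudakov's lower bound for that error, which can be smaller by an unbounded factor. Thus the support can be recovered exactly while some least squares errors greatly exceed the signal. The reason is that the zero coefficients are equal to each other, so that one zero can serve as a reference for the next. The difficulty is to choose these references from the data without accumulating selection bias. We do so with scores that are both sparse and Lipschitz, which confines the chosen references to a small deterministic set.

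Section 2 describes the selection rules, and Section 3 states the main results. Section 4 compares them with joint and marginal credible sets. The proofs are in the appendix. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm.

# 2 Linked credible intervals

## 2.1 The approach

Let $U$ be a nonempty set of predictors for which $X_U$ has full column rank. For $j\in U$ put

$$u_j=X_U(X_U^TX_U)^{-1}e_j,\qquad \hat\beta_j=\langle u_j,Y\rangle .$$

Add an artificial index $0$ with $u_0=0$ and $\beta_0=\hat\beta_0=0$, and order $I=U\cup\{0\}$ with $0$ first. In the flat limit of the conjugate prior on model $U$, $\hat\beta$ is the posterior mean and $\sigma\|u_i-u_j\|$ is the posterior standard deviation of $\beta_i-\beta_j$. We use $\|u_i-u_j\|$ as the distance between $i$ and $j$.

Let $M_U(\eta)$ be the largest size of a subset of $I$ whose points are at mutual distance at least $\eta$. Define

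$$v(U)=\max_{j\in U}\|u_j\|,\qquad B(U)=\sup_{\eta>0}\ \eta\sqrt{\log M_U(\eta)}. \tag{1}$$

We call $B(U)$ the *backward index*, because it measures the difficulty of deleting variables from $U$. The ratio $h=B(U)^2/v(U)^2$ is at least $\log2$.

Put $\eta_\ell=2v(U)4^{-\ell}$, and let $L$ be the least positive integer with $16^L\ge\log|I|$. Build nested partitions $\mathcal P_\ell$ of $I$, starting from $\mathcal P_0=\{I\}$. For $1\le\ell<L$, take a maximal $\eta_\ell/2$-separated set, assign each index to a nearest point of it, and refine $\mathcal P_{\ell-1}$ by the resulting groups. For $\ell\ge L$ use singletons. The separated set at level $\ell$ has at most $\exp(h16^\ell)$ points, by (1). Hence, for every $\ell$,

$$\text{the cells of }\mathcal P_\ell\text{ have diameter at most }\eta_\ell,\qquad \log|\mathcal P_\ell|\le 2h16^\ell. \tag{2}$$

Write $i\sim_\ell j$ when $i$ and $j$ share a cell of $\mathcal P_\ell$.

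Given a signal level $a$, we thin the indices from fine levels to coarse ones. An index is dropped when an earlier surviving index in its cell has a similar estimate. The dropping is done gradually. Let $[t]=\min\{1,\max(0,t)\}$ and $f_\ell(j)=[\,2-|\hat\beta_j|/(4^\ell a)\,]$. Set $g_L(j)=f_L(j)$ and, for $\ell=L-1,\dots,0$,

$$g_\ell(j)=\min\Big\{f_\ell(j),\ [4g_{\ell+1}(j)-3],\ \min_{i<j,\ i\sim_\ell j}\max\Big([3-4g_{\ell+1}(i)],\ \big[4|\hat\beta_i-\hat\beta_j|/a-1\big]\Big)\Big\}, \tag{3}$$

where an empty minimum equals one. Call $j$ *active at level* $\ell$ if $g_\ell(j)>1/2$.

Link $i$ and $j$ if, for some $\ell<L$, they satisfy $i\sim_\ell j$, both are active at level $\ell+1$, and the credible interval $\hat\beta_i-\hat\beta_j\pm a/2$ contains zero. The **linking rule** discards all variables connected to $0$ by a chain of links and selects the rest.

## 2.2 Any number of predictors

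Let $\Pi_S$ be the projection onto the span of $X_S$. For disjoint sets $S$ and $A$ put

$$D(A\mid S)=\min\{\|(I_n-\Pi_S)X_Ab\|:\ |b_j|\ge1\text{ for all }j\in A\},$$

with $D(\emptyset\mid S)=0$. Let $v_k=\max_{|U|\le k}v(U)$, and suppose that every set of at most $2k$ columns is linearly independent. Taking an inner product with $u_j$, $j\in A$, shows that $D(A\mid S)\ge1/v(S\cup A)$ for nonempty $A$.

Draw an independent $\xi\sim N(0,I_n)$. Then $Y'=Y+\sigma\xi$ and $Y''=Y-\sigma\xi$ are independent, a standard device (see Rasines and Young, 2023). Choose units for $Y$ and $a$ in which their noise variance is one.

The first copy produces lists. For $T\subset U$ and $|U|\le2k$, let $q_T^U(y)$ be the probability that the linking rule for $X_U$ returns $T$ when applied to a draw from $N(y,64I_n)$. With $\Phi$ the standard normal distribution function, set

$$\mathcal L(U,\rho)=\{T\subset U:\ q_T^U(Y')\ge\Phi(-\rho/8)\}.$$

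The second copy produces tests. For $s\in\{-1,1\}^A$, let $w_s$ be the shortest vector in the convex set $\{(I_n-\Pi_S)X_Ab:\ s_jb_j\ge a\text{ for all }j\in A\}$. Declare that *$A$ is needed given $S$* if

$$\langle Y'',w_s\rangle\ge\|w_s\|^2/2\quad\text{for some }s. \tag{4}$$

To compare two distinct models of size at most $k$, name them $S$ and $T$ so that $D(T\setminus S\mid S)\ge D(S\setminus T\mid T)$, breaking ties in a fixed way. Their *scale* $\rho$ is the largest number of the form $2^ia/v_{2k}$, $i=0,1,\dots$, not exceeding $aD(T\setminus S\mid S)$. If exactly one of them belongs to $\mathcal L(S\cup T,\rho)$, it wins. Otherwise $T$ wins if $T\setminus S$ is needed given $S$, and $S$ wins if not. The **tournament rule** selects the model that wins all its comparisons, or the empty model if none does.

Tournaments of tests come from the work of Le Cam (1973) and Birgé (1983). Each inequality in (4) is the usual linear test between convex hypotheses (see Goldenshluger, Juditsky and Nemirovski, 2015).

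## 2.3 Computation

Given the posterior mean and covariance, each level of the linking rule takes $O(|U|^2)$ operations. With full column rank, the whole rule therefore takes $O(p^2\log\log p)$ further operations. The tournament enumerates models, and serves to establish what is statistically possible. Neither rule needs the true signal strength, since $a$ may be set to the upper bound in Theorem 1 or Theorem 2.

# 3 Theory

## 3.1 Selection with full column rank

**THEOREM 1** *Let $X$ have full column rank, and let $B$ and $v$ be given by (1) with $U=\{1,\dots,p\}$. For $0<\delta\le1/4$,*

$$c\sigma\Big(B+v\sqrt{\log(1/\delta)}\Big)\ \le\ a_p(\delta)\ \le\ C\sigma\Big(B+v\sqrt{\log(1/\delta)}\Big).$$

*The linking rule has error probability at most $\delta$ on $\Theta_p(a)$ whenever $a$ is at least the right-hand side.*

The term in $v$ is the cost of testing the least accurately estimated coefficient. The term $B$ is the entire cost of multiplicity. It is at most $2v\sqrt{\log(p+1)}$, the Bonferroni order, and can be as small as a constant multiple of $v$.

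## 3.2 Selection in arbitrary dimension

Let $B_k=\max_{|U|\le k}B(U)$. For $|S|\le k$, let $N_{S,k}(r)$ count the sets $A$ disjoint from $S$, including the empty set, with $|S\cup A|\le k$ and $D(A\mid S)\le r$. Define the *forward index* $F_k$ and the combined index $\Lambda_k$ by

$$F_k=\max_{|S|\le k}\ \sup_{r>0}\frac{\sqrt{\log N_{S,k}(r)}}{r},\qquad \Lambda_k(\delta)=B_k+F_k+v_k\sqrt{\log(1/\delta)} .$$

These quantities are infinite if some set of at most $k$ columns is dependent. For $k>p$ they equal their values at $k=p$.

Both indices describe ways in which models can crowd together. To measure all such ways, let $N_k(r)$ be the maximum, over $x\in\mathbb R^n$, of the number of distinct supports among the vectors $\beta\in\Theta_k(1)$ with $\|X\beta-x\|\le r$. Put

$$\Gamma_k=\sup_{r>0}\frac{\sqrt{\log N_k(r)}}{r}.$$

This is the quantity that an argument of Fano's type yields as a lower bound.

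**THEOREM 2** *For every matrix $X$, every $k\ge1$ and $0<\delta\le1/4$,*

$$c\sigma\Lambda_k(\delta)\ \le\ a_k(\delta)\ \le\ C\sigma\Lambda_{2k}(\delta).$$

*The tournament rule has error probability at most $\delta$ on $\Theta_k(a)$ whenever $a$ is at least the right-hand side. Moreover,*

$$c\sigma\Gamma_k\le a_k(1/4)\le C\sigma\Gamma_{2k}.$$

The index $\Lambda_{2k}$ is finite exactly when $k$-sparse vectors are identifiable from their means. Theorem 2 has the following immediate asymptotic form.

**COROLLARY 1** *Consider any sequence of problems $(X,k,a,\sigma)$. If selection is consistent uniformly over $\Theta_k(a)$, then $a/(\sigma v_k)\to\infty$ and eventually $a\ge c\sigma(B_k+F_k)$. Conversely, the tournament rule is uniformly consistent if $a/(\sigma v_{2k})\to\infty$ and eventually $a\ge C\sigma(B_{2k}+F_{2k})$.*

For some designs the indices at $k$ and $2k$ are far apart. The next result avoids the doubling at a cost that does not depend on $p$.

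**THEOREM 3** *For every matrix $X$ and every $k\ge1$,*

$$c\sigma\Gamma_k\le a_k(1/4)\le C\sigma\Gamma_k\sqrt{\log 2k}.$$

The results extend to random designs with any covariance matrix. In the following corollary, $a_k(\delta)$ is computed conditionally on $X$.

**COROLLARY 2** *Let the rows of $X$ be independent $N(0,\Sigma)$, let $k\le p$ and $n\ge Ck\log(ep/k)$, and let $\Lambda^\Sigma$ be the index of the matrix $\Sigma^{1/2}$. With probability at least $1-2e^{-cn}$,*

$$c\sigma\Lambda_k^\Sigma(\delta)/\sqrt n\ \le\ a_k(\delta)\ \le\ C\sigma\Lambda^\Sigma_{2k}(\delta)/\sqrt n .$$

*In particular, suppose that $k\ge2$ and that the predictors have unit variance and form independent equicorrelated triples, with correlations $1>\varrho_1\ge\dots\ge\varrho_{p/3}\ge0$. Then, on the same event, $a_k(1/4)$ is within universal constant factors of*

$$\sigma\max_i\sqrt{\frac{\log(i+1)}{n(1-\varrho_i)}} .$$

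In this example a condition based on the smallest sparse eigenvalue asks for $\sigma\sqrt{\log p/\{n(1-\varrho_1)\}}$. That can be too large by a factor of order $\sqrt{\log p}$.

# 4 Comparison with joint and marginal credible sets

Under the prior $N(0,\sigma^2\tau^{-1}I_p)$, the posterior mean is $\hat\beta^\tau=(X^TX+\tau I_p)^{-1}X^TY$. The credible ellipsoids are the sublevel sets of $\|Y-Xb\|^2+\tau\|b\|^2$. We include the limit $\tau=0$. A *marginal rule* selects $\{j:|\hat\beta_j^\tau|>t_j\}$, with nonrandom $\tau$ and $t_j$.

**THEOREM 4** *For every design of full column rank with $p\ge3$, some marginal rule has error probability at most $1/4$ on $\Theta_p(a)$ once $a\ge C\,a_p(1/4)\log\log p$. There is a sequence of such designs, with $p\to\infty$ and $a_p(1/4)\le C\sigma$, on which every marginal rule with this error guarantee needs $a\ge c\sigma\log\log p$.*

**THEOREM 5** *For every even $p$ there is a design of full column rank with $a_p(1/4)\le C\sigma$, and a set $S$ of size $p/2$, with the following property. If $\beta=a\mathbf 1_S$ and $a=o(\sigma p^{1/4})$, then with probability at least $1/2-o(1)$ there is no $\tau\ge0$ and no credible level for which $S$ is the unique sparsest model in the credible ellipsoid.*

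Theorem 5 concerns the exact sparsest-point problem, rather than its linearization. Its proof exhibits a wrong model of the correct size that fits better than $S$. It therefore also applies to best subset selection, whatever criterion chooses the size. Together, the two theorems show that the advantage of the joint rule seen in the simulations of Bondell and Reich (2012) can be reversed, for the exact sparsest point, by a polynomial factor.

# 5 Conclusion

For Gaussian errors of known variance, the signal strength needed for selection is determined by local counts of competing models, up to constants and a doubling of the sparsity. Two counts suffice. One concerns additions to a model, and the other is a packing entropy of the posterior within a model. With full column rank and unrestricted sparsity, the second alone gives the answer and is attained in polynomial time.

Three limitations remain. We have not shown that $a_k(1/4)\le C\sigma\Gamma_k$ for unbounded $k<p$, which would remove the doubling at no cost. The rules for arbitrary dimension are not efficient. Finally, the constants have not been optimized, and the results do not replace the sharp constants known for special designs.

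# Appendix

By scaling we take the noise variance to be one. We use two standard facts about a standard Gaussian vector $\varepsilon$.

(G1) If $q(x)=E\phi(x+\varepsilon)$ with $0\le\phi\le1$, then $q(x')\ge\Phi\{\Phi^{-1}(q(x))-\|x-x'\|\}$. This is the Neyman–Pearson lemma.

(G2) If a closed set $G$ has $P(\varepsilon\in G)\ge1/2$, then $P\{\operatorname{dist}(\varepsilon,G)>t\}\le e^{-t^2/2}$ (Borell, 1975).

The first two lemmas give all the lower bounds.

**LEMMA 1** *$v_k\sqrt{\log2}\le F_k\le\Gamma_k$, and $B_k\le C\Gamma_k$.*

**Proof of Lemma 1**

Fix $S$ and $r$. For each $A$ counted by $N_{S,k}(r)$ there is a vector $b^A$, supported in $S\cup A$, with $|b_j^A|\ge1$ on $A$ and $\|Xb^A\|\le r$. Take $b^\emptyset=0$. For large $t$ the vectors $t\mathbf 1_S+b^A$ lie in $\Theta_k(1)$, have the distinct supports $S\cup A$, and have means within $r$ of $tX\mathbf 1_S$. Thus $F_k\le\Gamma_k$.

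If some set of at most $k$ columns is dependent, then some $D(\{j\}\mid S)$ vanishes, and the same construction gives $\Gamma_k=\infty$. Assume otherwise. Since $D(\{j\}\mid U\setminus\{j\})=1/\|u_j\|$, we have $F_k\ge v_k\sqrt{\log2}$.

Now fix $U$ with $|U|\le k$, and let $J\subset U$ be $\eta$-separated with diameter at most $4\eta$. The norms $\|u_j\|$, $j\in J$, lie in an interval of length $4\eta$. So there are $R>0$ and $J'\subset J$, with $|J'|\ge|J|/17$, such that $R\le\|u_j\|\le R+\eta/4$ on $J'$. The vectors $\bar u_j=Ru_j/\|u_j\|$, $j\in J'$, have mutual distances between $\eta/2$ and $9\eta/2$.

Fix $o\in J'$, and put $\lambda=8/\eta^2$ and $w_i=\lambda(\bar u_o-\bar u_i)$ for $i\in J'$. Then $\|w_i\|\le36/\eta$. Define $b\in\mathbb R^U$ by

$$b_j=\frac{\lambda\|u_j\|}{R}\big(R^2-\langle\bar u_o,\bar u_j\rangle\big)\quad(j\in J'),$$

and take $b_j$ very large on $U\setminus J'$. Let $\beta^i_j=b_j+\langle w_i,u_j\rangle$ for $j\in U$, with zeros outside $U$. For $j\in J'$,

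$$\beta_j^i=\frac{\lambda\|u_j\|}{2R}\,\|\bar u_i-\bar u_j\|^2 ,$$

which is zero for $j=i$ and at least one otherwise. Hence $\beta^i\in\Theta_k(1)$ has support $U\setminus\{i\}$. Since $w_i$ lies in the span of $X_U$, we have $X\beta^i=X_Ub+w_i$. It follows that $\log|J'|\le(36\Gamma_k/\eta)^2$.

For $\eta\le2v(U)$ we have $\Gamma_k/\eta\ge c$. Therefore every $\eta$-separated subset of $U\cup\{0\}$ with diameter at most $4\eta$ has at most $\exp(C\Gamma_k^2/\eta^2)$ points. Any $\eta$-separated set splits into at most $M_U(2\eta)$ such subsets, by grouping it around a maximal $2\eta$-separated subset. Thus

$$\log M_U(\eta)\le\log M_U(2\eta)+C\Gamma_k^2/\eta^2 .$$

Since $M_U(\eta)=1$ for $\eta>2v(U)$, summing a geometric series gives $\log M_U(\eta)\le C\Gamma_k^2/\eta^2$. ∎

**LEMMA 2** *$a_k(\delta)\ge c\{\Gamma_k+v_k\sqrt{\log(1/\delta)}\}$.*

**Proof of Lemma 2**

Let a rule have error at most $\delta\le1/4$ on $\Theta_k(a)=a\Theta_k(1)$, and let $N=N_k(r)\ge2$. There are $N$ vectors in $\Theta_k(a)$, with distinct supports, whose means lie within $ar$ of some point $x$. Under $N(x,I_n)$, one of these supports is selected with probability at most $1/N$. Under its own mean it is selected with probability at least $3/4$. By (G1),

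$$ar\ge\Phi^{-1}(3/4)-\Phi^{-1}(1/N)\ge c\sqrt{\log N}.$$

Hence $a\ge c\Gamma_k$, and in particular $v_k<\infty$. The first construction in Lemma 1 also gives two vectors in $\Theta_k(a)$ with different supports and means at distance $a/v_k$. By (G1), $a/v_k\ge2\Phi^{-1}(1-\delta)\ge c\sqrt{\log(1/\delta)}$. ∎

**Proof of Theorem 1**

The lower bound follows from Lemmas 1 and 2. For the upper bound, fix $\beta\in\Theta_p(a)$ and write $Z_j=\hat\beta_j-\beta_j=\langle u_j,\varepsilon\rangle$. The *first zero* of a cell is its first index with $\beta_j=0$, if it has one.

*Step 1: the scores are Lipschitz.* As a function of $Y$, $g_\ell(j)$ has Lipschitz constant at most $4\eta_\ell/a$. Indeed, $f_\ell(j)$ has constant at most $\eta_\ell/(2a)$. The term of (3) containing $\hat\beta_i-\hat\beta_j$ has constant at most $4\eta_\ell/a$, by (2). By downward induction, the terms containing $g_{\ell+1}$ have constant at most $16\eta_{\ell+1}/a=4\eta_\ell/a$. Minima and maxima preserve this bound.

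*Step 2: the scores are sparse.* Let $\ell<L$, and suppose that $i<j$, $i\sim_\ell j$, and both $g_\ell(i)$ and $g_\ell(j)$ are positive. Then $g_{\ell+1}(i)>3/4$, and so (3) forces $|\hat\beta_i-\hat\beta_j|>a/4$. A positive score also requires $|\hat\beta_j|<2\cdot4^\ell a$. Hence, for every $Y$, each cell of $\mathcal P_\ell$ contains at most $16\cdot4^\ell$ indices with $g_\ell>0$.

*Step 3: deterministic sets of candidates.* Let $I_L=I$. For $\ell<L$, let $I_\ell$ consist of the indices with $P\{g_\ell(j)>0\}\ge1/2$, together with the first zeros of the cells of $\mathcal P_\ell$. These sets depend on $\beta$ but not on the noise. Taking expectations in Step 2 gives

$$|I_\ell|\le33\cdot4^\ell|\mathcal P_\ell|.$$

If $j\notin I_\ell$, then $g_\ell(j)=0$ with probability at least $1/2$. Step 1 and (G2) then give

$$P\{g_\ell(j)>1/2\}\le\exp\{-a^2/(128\eta_\ell^2)\}.$$

Consider the event that the following hold for every $\ell<L$:

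(i) no index in $I_{\ell+1}\setminus I_\ell$ is active at level $\ell$;

(ii) $|Z_i-Z_j|\le a/4$ for all $i,j\in I_{\ell+1}$ with $i\sim_\ell j$;

(iii) $|Z_j|\le4^\ell a$ for all $j\in I_{\ell+1}$.

By Gaussian tail bounds and (2), it fails with probability at most

$$\sum_{\ell<L}5|I_{\ell+1}|^2\exp\Big(-\frac{a^2}{128\eta_\ell^2}\Big)\le\sum_{\ell\ge0}\exp\Big\{-16^\ell\Big(\frac{a^2}{512v^2}-Ch\Big)\Big\}.$$

Since $hv^2=B^2$, this is at most $\delta$ under the stated condition on $a$. We work on this event from now on.

*Step 4: every index active at level $\ell$ belongs to $I_\ell$.* This is trivial for $\ell=L$. For $\ell<L$, an index active at level $\ell$ is active at level $\ell+1$, by (3). By induction it belongs to $I_{\ell+1}$, and by (i) it belongs to $I_\ell$.

*Step 5: the first zero $j$ of a cell of $\mathcal P_\ell$ has $g_\ell(j)=1$.* For $\ell=L$ this follows from (iii) at level $L-1$. For $\ell<L$, the index $j$ is also the first zero of its cell in $\mathcal P_{\ell+1}$. So $g_{\ell+1}(j)=1$ by induction, $j\in I_{\ell+1}$, and $f_\ell(j)=1$ by (iii). Let $i<j$ and $i\sim_\ell j$, so that $|\beta_i|\ge a$. If $i$ is inactive at level $\ell+1$, then $[3-4g_{\ell+1}(i)]=1$. If it is active, then Step 4 and (ii) give $|\hat\beta_i-\hat\beta_j|\ge3a/4$. In both cases the maximum in (3) equals one.

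*Step 6: the links are correct.* By Step 4 and (ii), linked indices satisfy $|\beta_i-\beta_j|\le3a/4$. Thus no link joins a zero coefficient to a nonzero one. By Step 5 and (ii), for $\ell<L$ the first zero of a cell of $\mathcal P_{\ell+1}$ equals, or is linked to, the first zero of its parent cell. Every zero is the first zero of its singleton, and $0$ is the first zero of $I$. Hence the indices connected to $0$ are exactly the zeros. ∎

The test (4) involves exponentially many sign vectors. The next lemma shows that few of them can be close to any one point. Its proof uses the perceptron argument of Novikoff (1962), with update directions that depend on the current iterate.

**LEMMA 3** *Let $X_U$ have full column rank, and let $A\subset U$, $z_0\in\mathbb R^n$ and $\rho>0$. As $w$ ranges over the vectors with $\|w-z_0\|\le\rho$ and $|\langle w,u_j\rangle|\ge1$ for all $j\in A$, the sign vector $(\operatorname{sign}\langle w,u_j\rangle)_{j\in A}$ takes at most $\exp\{CB(U)^2\rho^2\}$ values.*

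**Proof of Lemma 3**

Write $v=v(U)$. To each $z\in\mathbb R^n$ we attach a collection of vectors, called probes. Place $j\in A$ in the bin numbered $\lfloor\langle z,u_j\rangle\rfloor$. Let $m(j)$ be the least integer $m\ge0$ for which this number has absolute value at most $4^m$. Let $\pi_\ell(j)$ be the first index of $A$ that shares both its bin and its cell of $\mathcal P_\ell$ with $j$. The probes of level $\ell$ are

$$u_{\pi_{\ell+1}(j)}-u_{\pi_\ell(j)}\quad\text{for }m(j)\le\ell,\qquad\text{and}\qquad 8\cdot4^{-\ell}u_{\pi_\ell(j)}\quad\text{for }m(j)=\ell .$$

Each has norm at most $4\eta_\ell$. Each is determined by its type, a bin and a cell, so there are at most $2(2\cdot4^\ell+1)|\mathcal P_{\ell+1}|\le\exp(Ch16^\ell)$ probes of level $\ell$.

Suppose that $|\langle w-z,t\rangle|\le1$ for all probes $t$ at $z$. We claim that $z$ determines the sign vector of $w$. Fix $j$, and let $m=m(j)$ and $i=\pi_m(j)$. Then $|\langle w-z,u_i\rangle|\le4^m/8$. If $m=0$, this is smaller than $|\langle w,u_i\rangle|$. If $m\ge1$, it is smaller than $|\langle z,u_i\rangle|$, which is at least $4^{m-1}$. In both cases $\langle w,u_i\rangle$ has the sign of $\langle z,u_i\rangle$.

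The chain $\pi_m(j),\pi_{m+1}(j),\dots$ stays in one bin and ends at $j$. Consecutive values of $\langle w,u_\cdot\rangle$ along it differ by less than 2, and all have magnitude at least 1. So they have the same sign, which proves the claim.

Now start at $z=z_0$. Whenever a probe $t$ of level $\ell$ has $\pm\langle w-z,t\rangle>1$, replace $z$ by $z\pm t/(4\eta_\ell)^2$. This lowers $\|w-z\|^2$ by at least $(4\eta_\ell)^{-2}=16^\ell/(64v^2)$. The run therefore stops, and the levels $\ell_1,\ell_2,\dots$ that it uses satisfy

$$\sum_i16^{\ell_i}\le64v^2\rho^2 .$$

By the claim, the run determines the sign vector of $w$.

Give a run the weight $\exp(-C_1h\sum_i16^{\ell_i})$. For a large universal $C_1$, the possible single steps from any $z$ have total weight at most $1/2$. So all finite runs together have weight at most 2. Every run that occurs has weight at least $\exp\{-64C_1B(U)^2\rho^2\}$, and hence there are at most $2\exp\{64C_1B(U)^2\rho^2\}$ sign vectors.

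Finally, two different sign vectors can occur only if $v\rho\ge1$. In that case $B(U)^2\rho^2\ge\log2$, and the factor 2 can be absorbed in the exponent. ∎

**LEMMA 4** *Let $U=S\cup A$, with $A$ nonempty and disjoint from $S$, and suppose that $a\ge CB(U)$. Put $r=aD(A\mid S)$. If $\operatorname{supp}\beta\subset S$, then (4) holds with probability at most $2e^{-r^2/16}$. If $\operatorname{supp}\beta\subset U$ and $|\beta_j|\ge a$ on $A$, then (4) fails with probability at most $e^{-r^2/8}$.*

**Proof of Lemma 4**

Every $w_s$ is orthogonal to the span of $X_S$, and $\|w_s\|\ge r\ge a/v(U)\ge4$.

In the second case let $s=\operatorname{sign}\beta_A$. Then $(I_n-\Pi_S)X\beta$ lies in the convex set whose shortest vector is $w_s$. Hence $\langle X\beta,w_s\rangle\ge\|w_s\|^2$, and the Gaussian tail bound applies.

In the first case, the inequality in (4) has probability at most $\exp(-\|w_s\|^2/8)$ for each $s$. Since $s_j\langle w_s,u_j\rangle\ge a$ on $A$, we may apply Lemma 3 to the vectors $w_s/a$, with $z_0=0$. It shows that at most $e^{\rho^2/64}$ sign vectors have $\|w_s\|\le\rho$. Summing over the ranges $2^ir\le\|w_s\|<2^{i+1}r$ gives the bound $\sum_{i\ge0}\exp(-4^ir^2/16)\le2e^{-r^2/16}$. ∎

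**Proof of Theorem 2**

Lemmas 1 and 2 give both lower bounds, and also $\Lambda_{2k}(1/4)\le C\Gamma_{2k}$. It remains to analyze the tournament when $a\ge C\Lambda_{2k}(\delta)$, in units where $Y'$ and $Y''$ have unit noise variance. Fix $\beta\in\Theta_k(a)$ with support $S^*$.

The probabilities $q_T^U(y)$ sum to one over $T$, so for all data

$$|\mathcal L(U,\rho)|\le1/\Phi(-\rho/8)\le Ce^{\rho^2/64}. \tag{5}$$

Let $S^*\subset U$ and $|U|\le2k$. Theorem 1, applied to $X_U$ with noise variance 65, gives $Eq^U_{S^*}(Y')\ge3/4$. Hence $q^U_{S^*}(Y')\ge1/2$ with probability at least $1/2$. By (G1), $q^U_{S^*}\ge\Phi(-\rho/8)$ within distance $\rho$ of the closed set $\{q^U_{S^*}\ge1/2\}$. By (G2),

$$P\{S^*\notin\mathcal L(U,\rho)\}\le e^{-\rho^2/2}. \tag{6}$$

Fix $\rho=2^ia/v_{2k}$, and consider the competitors $T$ whose comparison with $S^*$ has scale $\rho$. They satisfy $D(T\setminus S^*\mid S^*)<2\rho/a$. So the number of different unions $U=S^*\cup T$ is at most

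$$N_{S^*,2k}(2\rho/a)\le\exp(4F_{2k}^2\rho^2/a^2)\le e^{\rho^2/64}.$$

Fix one such $U$. If $S^*\in\mathcal L(U,\rho)$, then $S^*$ can lose only to a competitor in the same list, and only through an error of the test (4). The list depends on $Y'$ and the tests on $Y''$. Conditionally on $Y'$, each of these tests errs with probability at most $2e^{-\rho^2/16}$, by Lemma 4. This holds whichever of the two roles $S^*$ has in the comparison.

By (5) and (6), the probability that $S^*$ loses some comparison of scale $\rho$ is at most

$$e^{\rho^2/64}\big(e^{-\rho^2/2}+Ce^{\rho^2/64}e^{-\rho^2/16}\big)\le Ce^{-\rho^2/32}.$$

The sum over $i\ge0$ is at most $C\exp\{-a^2/(32v_{2k}^2)\}\le\delta$. ∎

**Proof of Theorem 3**

The lower bound is in Lemma 2, so assume $\Gamma_k<\infty$. Let $a_0=C_0\Gamma_k$ with $C_0$ large. For each $s\in\{-1,0,1\}^p$ with at most $k$ nonzero entries, define the convex set

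$$K_s=\{X\beta:\ \beta\in\Theta_k(a_0),\ \operatorname{sign}\beta=s\}.$$

Among the sets $K_s$ within distance $r$ of a point $x$, there are at most $\exp(\Gamma_k^2r^2/a_0^2)$ different supports. By Lemmas 3 and 1, each support carries at most $\exp(C\Gamma_k^2r^2/a_0^2)$ of these sign vectors. If $C_0$ is large enough, the $i$th nearest set therefore has squared distance at least $64\log i$ from $x$. Consequently, for every $x$,

$$\sum_s\exp\{-\operatorname{dist}(x,K_s)^2/16\}\le\sum_{i\ge1}i^{-4}<1.1. \tag{7}$$

Draw $\beta$ from any finitely supported prior on $\Theta_k(a_0)$. Put $\theta=X\beta$, $\mathbf s=\operatorname{sign}\beta$ and $Y_t=\sqrt t\,\theta+\varepsilon$. Let $H(t)$ be the conditional Shannon entropy of $\mathbf s$ given $Y_t$, in natural units.

We first bound $H(1)$. Given $\beta$, let $Q_s$ be the projection onto the span of the at most $2k$ columns used by $\beta$ or $s$. For $\theta'\in K_s$,

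$$\|Y_1-\theta'\|^2-\|\varepsilon\|^2\ge\tfrac12\|\theta'-\theta\|^2-2\|Q_s\varepsilon\|^2,$$

while $\operatorname{dist}(Y_1,K_{\mathbf s})\le\|\varepsilon\|$. Conditional entropy is at most the expected logarithmic loss of any forecast. Use the forecast proportional to $\exp\{-\operatorname{dist}(Y_1,K_s)^2/8\}$. Jensen's inequality, the bound $E\exp(\|Q_s\varepsilon\|^2/4)\le2^k$ and (7) give

$$H(1)\le E\log\sum_s\exp\{-\operatorname{dist}(\theta,K_s)^2/16+\|Q_s\varepsilon\|^2/4\}\le\log(1.1\cdot2^k)\le k .$$

Guo, Shamai and Verdú (2005) proved that the mutual information between $\theta$ and $Y_t$ has derivative $\frac12E\|\theta-E(\theta\mid Y_t)\|^2$. Apply this with and without conditioning on $\mathbf s$, and subtract. Writing $m_t=E(\theta\mid Y_t)$, we obtain

$$-H'(t)=\tfrac12E\|E(\theta\mid Y_t,\mathbf s)-m_t\|^2\ge\tfrac12E\operatorname{dist}(m_t,K_{\mathbf s})^2 ,$$

because $E(\theta\mid Y_t,\mathbf s)\in K_{\mathbf s}$ by convexity. On the other hand, the forecast proportional to $\exp\{-\operatorname{dist}(m_t,K_s)^2/16\}$ and (7) give

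$$H(t)\le\log1.1+E\operatorname{dist}(m_t,K_{\mathbf s})^2/16.$$

Hence $-H'\ge8(H-\log1.1)$, and so $H(t)\le\log1.1+ke^{-8(t-1)}$ for $t\ge1$. At $t=1+\frac18\log(7k)$ this is less than $1/4$.

The error probability of the posterior mode is at most the conditional entropy. So every finitely supported prior on $\Theta_k(\sqrt t\,a_0)$ has Bayes error at most $1/4$. Randomized rules form a convex, weak-* compact set, on which each error probability is affine and continuous. The minimax theorem now gives a single rule with error at most $1/4$ throughout $\Theta_k(\sqrt t\,a_0)$. ∎

**Proof of Corollary 2**

The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound over supports shows that, with the stated probability,

$$\tfrac12\|\Sigma^{1/2}b\|\le\|Xb\|/\sqrt n\le2\|\Sigma^{1/2}b\|$$

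for all $b$ with at most $2k$ nonzero entries. Each $D(A\mid S)$ is a minimum of $\|Xb\|$ over such vectors, and $\|u_i-u_j\|=\sup\{b_i-b_j:\|X_Ub\|\le1\}$, where $b_0=0$. So the indices of $X/\sqrt n$ and of $\Sigma^{1/2}$ agree within a factor of 2, and Theorem 2 applies.

For the example, work with the design $\Sigma^{1/2}$ and put $t^2=\max_i\log(i+1)/(1-\varrho_i)$. A pair $A$ in the $i$th triple has $D(A\mid\emptyset)^2\le2(1-\varrho_i)$. Taking one pair from each of the first $i$ triples, and maximizing over $i$, gives $F_k\ge t/\sqrt2$.

Conversely, $\Sigma$ dominates the diagonal matrix with entries $\log(j+1)/(2t^2)$, $j=1,\dots,p$. The indices decrease as the Gram matrix increases, so it suffices to bound them for this diagonal matrix. There $v_p\le Ct$. An $\eta$-separated set has at most one point of norm below $\eta/2$, which gives $M_U(\eta)\le\exp(8t^2/\eta^2)$. Finally,

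$$N_{S,p}(r)\,e^{-4t^2r^2}\le\prod_{j\ge1}\{1+(j+1)^{-2}\}<2,$$

while $N_{S,p}(r)=1$ for $r<1/v_p$. Thus $\Lambda_p(1/4)\le Ct$. ∎

**Proof of Theorem 4**

Let $Z_j=\langle u_j,\varepsilon\rangle$. Write $Z_j$ as a sum of $L$ increments between the first indices of the successive cells containing $j$. By (2),

$$E\max_j|Z_j|\le\sum_{\ell<L}\eta_\ell\sqrt{2\log(2|\mathcal P_{\ell+1}|)}\le CLB .$$

By Markov's inequality, thresholding the least squares estimates at $a/2$ has error at most $1/4$ once $a\ge CLB$. Theorem 1 gives the first assertion.

For the second, take a tree of depth $m\ge2$ in which each node at depth $\ell-1$ has $2^{4^\ell}$ children. Its $p$ leaves are the predictors, so $m$ is of order $\log\log p$. Attach orthonormal vectors to the nodes, and let $u_j=\sum_{\ell=1}^m2^{-\ell}e_{j,\ell}$, where $e_{j,\ell}$ belongs to the ancestor of $j$ at depth $\ell$. These vectors are linearly independent. Let the columns of $X$ be their dual basis, so that the $u_j$ are those of Section 2.1.

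Here $v\le1$. Leaves with a common ancestor at depth $\ell$ are at distance less than $2^{-\ell}$, and there are at most $\exp(C4^\ell)$ nodes at that depth. Hence $B\le C$, and $a_p(1/4)\le C$. On the other hand, descending the tree through the child with the largest noise gives $E\max_jZ_j\ge c\sum_{\ell=1}^m2^{-\ell}\sqrt{4^\ell}=cm$.

Suppose a marginal rule with $\tau=0$ has error at most $1/4$. Taking $\beta=ae_j$ shows that $t_j\le a+1$. Taking $\beta=0$ then shows that the median of $\max_j|Z_j|$ is at most $a+1$. By (G2), $a\ge cm-C$.

If $\tau>0$, the matrix $\{I_p+\tau(X^TX)^{-1}\}^{-1}$, which maps $\beta$ to $E\hat\beta^\tau$, has a nonzero off-diagonal entry $(j,i)$. With $\beta=be_i$ and $b\to\infty$, variable $j$ is falsely selected with probability tending to one, unless $t_j=\infty$. In that case it is never selected. So no value of $a$ suffices. ∎

**Proof of Theorem 5**

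Split the predictors into sets $S$ and $T$ of size $m=p/2$. Put $z=\mathbf 1_S-\mathbf 1_T$ and $\lambda=\log p$, and choose $X$ so that

$$(X^TX)^{-1}=\lambda^{-1}I_p+zz^T,\qquad\text{that is,}\qquad X^TX=\lambda\Big(I_p-\frac{\lambda zz^T}{1+\lambda p}\Big).$$

Then $v\le C$, and two indices in the same half are at distance $\sqrt{2/\lambda}$. Thus $M_U(\eta)\le3$ for $\eta>\sqrt{2/\lambda}$, and $M_U(\eta)\le p+1$ always. So $B\le C$ and $a_p(1/4)\le C$.

Let $W_S$ be the image under $X$ of the vectors supported in $S$ that sum to zero, and let $d_S$ be the unit vector along $X\mathbf 1_S$. Define $W_T$ and $d_T$ in the same way. The spaces $W_S$, $W_T$ and $\operatorname{span}(d_S,d_T)$ are mutually orthogonal. Under $\beta=a\mathbf 1_S$, the squared lengths $\chi_S$ and $\chi_T$ of the projections of $Y$ on $W_S$ and $W_T$ are therefore independent $\chi^2_{m-1}$ variables.

The matrix $X_S^TX_S$ has eigenvalue $\lambda$ on vectors that sum to zero, and an eigenvalue $\lambda'\in(0,\lambda)$ on constant vectors. Hence

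$$\min_{\operatorname{supp}b\subset S}\{\|Y-Xb\|^2+\tau\|b\|^2\}=\|Y\|^2-\frac{\lambda}{\lambda+\tau}\chi_S-\frac{\lambda'}{\lambda'+\tau}\langle Y,d_S\rangle^2 ,$$

and the same formula holds for $T$, with the same $\lambda'$.

Let $d$ be a unit vector in $\operatorname{span}(d_S,d_T)$ orthogonal to $d_T$. Then $\langle Y,d_S\rangle^2-\langle Y,d_T\rangle^2\le\langle Y,d\rangle^2$. On the event

$$\chi_T-\chi_S>\langle Y,d\rangle^2,$$

the minimum for $T$ is thus smaller than that for $S$, for every $\tau\ge0$. Any credible ellipsoid that contains a point with support $S$ then also contains a point supported in $T$.

Finally, $|\langle X\beta,d\rangle|=a|\langle Xz,d\rangle|\le a$, because $\|Xz\|^2=\lambda p/(1+\lambda p)<1$. So $\langle Y,d\rangle^2=o_P(\sqrt p)$, whereas $(\chi_T-\chi_S)/(2\sqrt{m-1})$ converges to a standard normal variable. The probability of the event tends to $1/2$. ∎
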